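# Estimation and Inference for the Support Vector Machine with Discrete Features and Generic Effects

Claude

*Autonomous unpublished manuscript*

**Abstract:** Normal approximations for support vector machine (SVM) coefficients have relied on a continuous feature. When all features are discrete, the population hinge loss is piecewise linear and has no Hessian at its corners. We show that many discrete features can replace the continuous one. The signal features may be dependent, but must be bounded, sub-Gaussian, of polynomial precision and conditionally nondegenerate. We also require the density-convoluted SVM to be well conditioned at one small fixed bandwidth. For all effect vectors outside a set of exponentially small volume, this regularity then extends to bandwidths almost as small as the largest point mass $\kappa$. If $\kappa\le N^{-1/2-\epsilon}$ and there are $s=N^{o(1)}$ signal features, the SVM fitted to them from $N$ observations is asymptotically normal. Under further conditions on the noise features and the inverse Hessian, a debiased lasso gives root-$N$ confidence intervals in high dimensions. In the binary naive Bayes model with Gaussian effects, the threshold for asymptotic normality of the SVM is $s=\frac12\log_2N$, to first order.

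*Key words and phrases:* Bahadur representation, Debiased lasso estimator, Density convolution, Discrete features, Support vector machine.

## 1. Introduction

The support vector machine (Cortes and Vapnik, 1995) is often applied to genotypes, questionnaire items and word occurrences. In these applications every feature takes only a few values. One would like to attach standard errors to the fitted coefficients, as in regression.

Existing work on this question follows two directions. The first studies the hinge loss directly. Koo et al. (2008) obtained a Bahadur representation in fixed dimension, and Lian and Fan (2018) studied a debiased $\ell_1$-norm SVM. The second smooths the loss, as in Wang et al. (2019) and Rybak et al. (2025). Building on the density-convoluted SVM (DCSVM) of Wang et al. (2023), Rao et al. (2025) and Zhou et al. (2026) constructed confidence intervals for high-dimensional offline and streaming data.

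To our knowledge, all these normal approximations for the hinge-loss coefficients assume that some feature with a nonzero coefficient has a conditional density. The assumption is essential to their proofs. The Hessian is an integral of this density over the margin, and the same density bounds the smoothing bias by $O(h^2)$ at bandwidth $h$.

One might hope that a weighted sum of many discrete features is nearly continuous. However, the central limit theorem describes a sum of $s$ terms only to accuracy about $s^{-1/2}$, while inference needs accuracy finer than $N^{-1/2}$. Random weights behave better (Klartag and Sodin, 2012; Bobkov et al., 2018), as the theory of number partitioning also shows (Borgs et al., 2001). But the SVM weights are selected by minimizing a piecewise linear function. Such a minimizer is drawn to the corners, where the margin has point masses.

In this paper, we show that this attraction can be controlled for generic effects. Our results require the design assumptions of Section 3, and the positive ones require a well-conditioned DCSVM at one small fixed bandwidth.

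1. Outside an exponentially small set of effect vectors, the hinge risk has an effective Hessian down to a resolution close to the largest point mass $\kappa$.
2. If $\kappa\le N^{-1/2-\epsilon}$ and $s=N^{o(1)}$, the ordinary SVM then has a Bahadur representation. A debiased DCSVM gives valid intervals when many suitable noise features are added.
3. If every point mass exceeds $N^{-1/2+\epsilon}$, the representation fails for every effect vector. The exponent $1/2$ is therefore sharp.

Two ideas come from other areas. Perturbing an instance at random is the viewpoint of smoothed analysis (Spielman and Teng, 2004). Showing that arithmetically structured vectors are too rare to be selected is central to the study of random sign matrices (Kahn et al., 1995; Rudelson and Vershynin, 2008; Tikhomirov, 2020). Our proof combines an estimate of this kind, for dependent features, with a continuation argument along the path of DCSVM minimizers.

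Section 2 describes the model and the estimators. Section 3 states the theory, Section 4 works out an example, and Section 5 concludes. All proofs are in the Supplementary Materials.

**Notations.** We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix or tensor, and $\|\cdot\|_{\max}$ for the largest absolute entry. For $A\subset\mathbb R^s$, $|A|$ is its volume divided by that of the unit ball. A ball of radius $r$ thus has size $r^s$. For a function $g$, put $g_h(u)=g(u/h)/h$. The standard normal density and distribution function are $K$ and $\Phi$, and $K'_h$, $K''_h$ mean $(K')_h$, $(K'')_h$.

## 2. Methodology

### 2.1 Density-convoluted Support Vector Machine

Let $y\in\{-1,1\}$ be the label and let $x_S\in\mathbb R^s$ be the signal features. Put $z=yx_S$ and $u_\beta=1-z^\top\beta$. The target $\beta^0$ is any minimizer of
$$F(\beta)=\mathbb E(u_\beta)_+ .$$
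The SVM estimator $\hat\beta$ is any minimizer of the corresponding average $F_N$ over $N$ independent observations.

The DCSVM uses the loss $L_h(t)=\int(1-v)_+K_h(v-t)\,dv$. We denote its population minimizer by $\beta^{0h}$. Its gradient, its Hessian and one further matrix are
$$S_h(\beta)=-\mathbb E\{\Phi(u_\beta/h)z\},\quad H_h(\beta)=\mathbb E\{K_h(u_\beta)zz^\top\},\quad J_h(\beta)=\mathbb E\{\Phi(u_\beta/h)zz^\top\}.$$

### 2.2 Generic Effects

Start from a base law $P_0$ of $(x,y)$. For an effect vector $\theta\in\mathbb R^s$, define
$$dP_\theta=e^{\theta^\top z}\,dP_0/M(\theta),\qquad M(w)=\mathbb E_0e^{w^\top z}. \tag{2.1}$$
This adds $2\theta^\top x_S$ to the log-odds under $P_0$, which need not be linear. If $y$ is a fair sign independent of $x_S\sim N(0,\Sigma)$ under $P_0$, then (2.1) is the Gaussian model simulated by Rao et al. (2025). We study discrete $P_0$. Data are drawn from $P_\theta$, and the estimators know neither $P_0$ nor $\theta$.

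Let $\Theta(\Lambda,h)$ be the set of $\theta$ for which:

* $\|\theta\|\le\Lambda$, and $\beta^{0h}$ exists with $\|\beta^{0h}\|\le\Lambda$;
* the eigenvalues of $H_h(\beta^{0h})$ and $J_h(\beta^{0h})$ lie in $[\Lambda^{-1},\Lambda]$.

We impose this condition at a single bandwidth $h_0$ that does not shrink with $s$ or $N$.

### 2.3 Debiased Lasso Estimator

Now let $x\in\mathbb R^p$ also contain noise features, with $S$ unknown, and write $\tilde z=yx=(z,z')$. The following procedure for coordinate $j$ is a split-sample form of the debiased lasso (Zhang and Zhang, 2014; van de Geer et al., 2014; Rao et al., 2025). Its second step is that of Cai et al. (2011).

**Algorithm 1.**

1. On a first batch of size $n\le N/2$, let $\check\beta$ minimize $n^{-1}\sum_iL_h(\tilde z_i^\top\beta)+\lambda\|\beta\|_1$.
2. On the same batch, form $\hat H=n^{-1}\sum_iK_h(1-\tilde z_i^\top\check\beta)\tilde z_i\tilde z_i^\top$. Let $\hat w$ minimize $\|w\|_1$ subject to $\|\hat Hw-e_j\|_\infty\le\omega$.
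3. As the remaining observations arrive, update the mean $\bar X$ and variance $\hat\sigma^2$ of $X_i=\Phi\{(1-\tilde z_i^\top\check\beta)/h\}\hat w^\top\tilde z_i$. Return $\hat\beta_j^{de}=\check\beta_j+\bar X$.

## 3. Theoretical Results

Write $z(1),\dots,z(s)$ for the coordinates of $z$. The base law may change with $s$ and $N$, but satisfies the following for a fixed $q\ge2$.

**Assumption 1.** Each $z(j)$ takes values in a set $\mathcal A_j\subset[-q,q]$ with at most $q$ elements. All these values are multiples of $1/D$ for an integer $D\le s^q$.

**Assumption 2.** $\mathrm{Var}_0\{z(j)\mid z(1),\dots,z(j-1)\}\ge1/q$ for every $j$.

**Assumption 3.** $\mathbb E_0zz^\top\succeq I/q$, and $M(v)\le\exp\{q(1+\|v\|^2)\}$ for $v\in\mathbb R^s$.

**Remark 1.** Assumption 1 allows discrete features to be centered and scaled to polynomial precision. Assumption 2 says that each feature keeps some randomness given the earlier ones. Assumption 3 is a sub-Gaussian design condition. No independence or mixing is required.

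Fix $\Lambda\ge1$ and $\gamma,\epsilon\in(0,1/2]$, and put
$$\kappa=\max_aP_0(z=a),\qquad \delta=\kappa^{1-\epsilon/2},\qquad \delta_0=\kappa^{1-\epsilon/4}.$$
Unless stated otherwise, the positive constants $c,C$ depend only on $q,\Lambda,\gamma,\epsilon$ and may change between lines. Assumptions 1–2 give $q^{-s}\le\kappa\le e^{-cs}$.

### 3.1 Smoothing Bias and the Effective Hessian

We first show that the margin behaves like a continuous variable at nearly every $\beta$.

**Lemma 1.** *Under Assumptions 1–3, fix $\gamma_1>0$. For large $s$ there is a Borel set $\mathcal B$ with $|\mathcal B|\le\gamma_1^s$ and the following property. Let $\beta\notin\mathcal B$, $\|\beta\|\le3\Lambda$ and $\|\theta\|\le3\Lambda$. For $0\le k\le4$ there are tensors $A_k,A_k'$, depending on $(\beta,\theta)$ and of norm at most $C$, such that*
$$\Big\|\mathbb E\{g_h(u_\beta)z^{\otimes k}\}-A_k\!\int\! g(u)\,du-hA_k'\!\int\! ug(u)\,du\Big\|\le C_g(h^2+e^{-cs}) \tag{3.1}$$
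*for every Schwartz function $g$ and every $h\in[\delta_0,1]$. The constants may depend on $\gamma_1$.*

We call such a $\beta$ *regular*. Since $\gamma_1$ is arbitrary, the bound on $|\mathcal B|$ absorbs the exponential Jacobian that arises in passing from $\beta$ to $\theta$.

**Theorem 1.** *Under Assumptions 1–3, there is $h_*=h_*(q,\Lambda,\gamma,\epsilon)>0$ such that the following holds for each fixed $h_0\in(0,h_*]$ and all large $s$. There is a set $\mathcal E$ with $|\mathcal E|\le\gamma^s$ such that each $\theta\in\Theta(\Lambda,h_0)\setminus\mathcal E$ has a matrix $H$ with*
$$\|\beta^{0h}-\beta^0\|\le C(h^2+he^{-cs}), \tag{3.2}$$
$$\|H_h(\beta^0)-H\|\le C(h^2+e^{-cs}),\qquad c\le\mathbb EK_h(u_{\beta^0})\le C, \tag{3.3}$$
*for every minimizer $\beta^0$ and every $h\in[\delta,h_0]$. The eigenvalues of $H$ and of $V=\mathbb E\{zz^\top\mathbb I(u_{\beta^0}>0)\}$ lie in $[(2\Lambda)^{-1},2\Lambda]$.*

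Inequality (3.2) recovers the $O(h^2)$ smoothing bias, up to an exponentially small term, without a density. The set $\mathcal E$ occupies at most a fraction $2^{-s}$ of any ball of radius $2\gamma$.

### 3.2 Asymptotic Normality and Its Threshold

**Theorem 2.** *In the setting of Theorem 1, suppose that $\kappa\le N^{-1/2-\epsilon}$ and $s=N^{o(1)}$. The set $\mathcal E$ can be chosen, depending on $N$, so that along any sequence $\theta\in\Theta(\Lambda,h_0)\setminus\mathcal E$,*
$$\Big\|\hat\beta-\beta^0-H^{-1}\frac1N\sum_{i=1}^Nz_i\mathbb I(z_i^\top\beta^0<1)\Big\|=O_P(N^{-1/2-c}).$$
*Moreover, for any deterministic unit vectors $v$,*
$$\sqrt N\,v^\top(\hat\beta-\beta^0)\big/(v^\top H^{-1}VH^{-1}v)^{1/2}\ \xrightarrow{d}\ N(0,1).$$

Theorem 2 has the form of the representation of Koo et al. (2008). It applies even when there are only $N^{0.51}$ distinct feature vectors, each observed many times. With slightly fewer, the conclusion is false.

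**Theorem 3.** *Under Assumptions 1–3, suppose that every support point of $z$ has $P_0$-mass at least $N^{-1/2+\epsilon}$. For every sequence $\theta$ with $\|\theta\|\le\Lambda$, there are a minimizer $\beta^0$ and a deterministic unit vector $v$ such that*
$$P\big\{v^\top(\hat\beta-\beta^0)\le N^{-\epsilon/2}\|\hat\beta-\beta^0\|\big\}\to1.$$
*Consequently, the conclusion of Theorem 2 fails for all $H,V$ with eigenvalues bounded away from zero and infinity.*

### 3.3 Asymptotic Properties of the Debiased Lasso Estimator

**Assumption 4.** We have $\|x\|_\infty\le q$ and $\mathbb E(z'\mid z)=\Gamma z$ with $\|\Gamma\|\le q$. The eigenvalues of $\mathrm{Cov}(z'\mid z)$ lie in $[1/q,q]$.

By Jensen's inequality, $(\beta^0,0)$ and $(\beta^{0h},0)$ then minimize the respective risks over $\mathbb R^p$. We identify $\beta^0$ and $\beta^{0h}$ with these sparse vectors. Let $H^*=\mathbb E\{K_h(u_{\beta^{0h}})\tilde z\tilde z^\top\}$, and let $W\ge1$ be an upper bound on $\|(H^*)^{-1}e_j\|_1$.

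**Theorem 4.** *In the setting of Theorem 1, let Assumption 4 hold, $\kappa\le N^{-1/2-\epsilon}$ and $\theta\in\Theta(\Lambda,h_0)\setminus\mathcal E$. With $c$ from (3.2), suppose that*
$$\frac{W^2s^2\log(pN)\sqrt N}{nh}\to0,\qquad \sqrt N(h^2+he^{-cs})\to0. \tag{3.4}$$
*Take $\lambda=4q\{\log(pN)/n\}^{1/2}$ and $\omega=C_\omega Ws\lambda/h$ for a large constant $C_\omega$. Then $\hat\sigma=O_P(1)$ and*
$$\sqrt{N-n}\,(\hat\beta_j^{de}-\beta_j^0)/\hat\sigma\ \xrightarrow{d}\ N(0,1).$$

Thus the Wald interval from Algorithm 1 has asymptotically nominal coverage and length $O_P(N^{-1/2})$.

**Remark 2.** The bound on $\kappa$ makes $e^{-cs}$ at most a negative power of $N$. Hence, if $Ws\log p=N^{o(1)}$, then (3.4) holds with $n=\lceil N/\log N\rceil$ and $h=N^{-1/2}\{Ws\log(pN)\}^3$. One may take $W=C\sqrt s$ when $p=s$. The same is true when the noise features are centered, independent of $(x_S,y)$, and have a precision matrix with bounded absolute row sums.

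## 4. An Example

The fixed-bandwidth condition can be verified directly when the features form independent blocks.

**Proposition 1.** *Under Assumptions 1–3, suppose that under $P_0$ the vector $z$ has mean zero and consists of independent blocks of size at most $q$. Fix $0<r_1<r_2$. There is $\Lambda=\Lambda(q,r_1,r_2)$ such that, for each $h_0\in(0,1]$ and some $\eta>0$ not depending on $s$,*
$$\{\theta:r_1\le\|\theta\|\le r_2,\ \|\theta\|_\infty\le\eta\}\subset\Theta(\Lambda,h_0).$$

**Corollary 1.** *Let $y$ be a fair sign. Given $y$, let $x_1,\dots,x_s\in\{-1,1\}$ be independent with means $y\tanh\theta_j$. Draw $\theta$ once from $N(0,\tau^2I/s)$, with $\tau>0$ fixed, and let $s\to\infty$ with $s=N^{o(1)}$. With probability tending to one over $\theta$, the conclusion of Theorem 2*

* *holds if $s\ge(\frac12+\epsilon)\log_2N$;*
* *fails if $s\le(\frac12-\epsilon)\log_2N$.*

**Remark 3.** The exceptional set in Theorem 1 cannot be removed. In this model take $\theta=s^{-1/2}\mathbf 1$, which Proposition 1 covers for large $s$. By symmetry and piecewise linearity, $F$ has a minimizer $\beta^0=\mathbf 1/k$ for an integer $k$ with $|k|\le s$. Then $u_{\beta^0}$ is a multiple of $1/k$, so for $h\le s^{-2}$,
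$$h\,\mathbb EK_h(u_{\beta^0})=K(0)P(u_{\beta^0}=0)+O(e^{-s^2/2}).$$
Thus (3.3) cannot hold at both $h=s^{-2}$ and $h=s^{-3}$.

## 5. Conclusion

Under our design and conditioning assumptions, and for generic effects, inference for the SVM does not need a continuous feature. Slightly more than $\frac12\log_2N$ balanced binary features suffice, and slightly fewer do not give a normal SVM.

Several questions remain. Theorem 2 uses the largest point mass and Theorem 3 the smallest, so unbalanced features leave a gap. The converse concerns the ordinary SVM and does not exclude other forms of inference. The constants, including $h_*$, are not optimized, and we have not studied finite-sample accuracy. Finally, Algorithm 1 stores its first batch, so it is not a bounded-storage method.

## Supplementary Materials

### S1. Preliminaries

Assumption 3 and Jensen's inequality give $\|\mathbb E_0z\|\le2q$. Hence $M(\theta)\asymp1$ and $\mathbb E|v^\top z|^4\le C$ for bounded $\theta$ and unit $v$.

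By Assumptions 1–2, the conditional law of $z(j)$ gives mass at most $1-1/(8q^3)$ to any interval of length $(2q)^{-1/2}$. This proves $\kappa\le e^{-cs}$.

We use the Kolmogorov–Rogozin inequality (Rogozin, 1961). If $\ell$ independent variables each give mass at most $1-\pi$ to all intervals of a given length, their sum gives such an interval mass at most $C(\ell\pi)^{-1/2}$, with $C$ absolute. It has the following consequence.

**(A)** Let $z_1,\dots,z_n$ be independent under $P_0$, and let at least $\ell$ of the numbers $t_i$ satisfy $|t_i|\ge T>0$. Given the first $j-1$ coordinates of all the $z_i$, the sum $\sum_it_iz_i(j)$ lies in any interval of length $T$ with probability at most $C_q\ell^{-1/2}$.

Finally, the Gaussian kernel satisfies, for $|v|\le h$,
$$|K_h(u+v)-K_h(u)|\le C(|v|/h)K_{2h}(u),\qquad K_h(u+v)\ge cK_{h/2}(u). \tag{S.1}$$

### S2. Proof of Lemma 1

Let $R=3\Lambda$ and $T_*=\kappa^{-1+\epsilon/8}\le q^s$. Choose a real even Schwartz function $\chi$ whose Fourier transform takes values in $[0,1]$, equals one on $[-1,1]$ and vanishes outside $[-2,2]$.

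For $T=1,2,4,\dots$ with $T\le T_*$, put $\psi^T(u)=2T\chi(2Tu)-T\chi(Tu)$. Its transform is bounded by one and supported on $T\le|t|\le4T$. Define
$$G_T(a,w)=\mathbb E_0\{\psi^T(a-u_\beta)e^{w^\top z}\},\qquad a\in\mathbb R,\ w\in\mathbb C^s.$$
We show that, outside a set of size $\gamma_1^s$, every $\beta$ with $\|\beta\|\le R$ satisfies
$$\sup_{a,\ \|w\|\le R+1}|G_T(a,w)|\le C(e^{-cT^2}+e^{-cs})\quad\text{for all these }T. \tag{S.2}$$

**Step 1: reduction to a moment.** Let $\beta\sim N(0,I/s)$. A subset of the ball of radius $R$ has size at most $C^s$ times its probability.

On that ball, $|u_\beta|\le1+qR\sqrt s$. Also $|\psi^T(u)|\le C/|u|$ and $|\partial_aG_T|\le CT^2$. The supremum over $a$ therefore exceeds the maximum over a fixed grid of $C^s$ points by at most $e^{-s}$. There are $O(s)$ values of $T$, and all constants so far depend only on $q$ and $R$. It suffices to prove the bound for each fixed $(a,T)$ with failure probability $\gamma_2^s$, for arbitrary $\gamma_2>0$.

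Let $\mathcal W$ have independent centered circular complex Gaussian coordinates of variance $1/s$. Cauchy–Schwarz applied to the Taylor series of an entire function $f$ gives the inequality of Bargmann (1961):
$$|f(w)|^2\le e^{s\|w\|^2}\,\mathbb E|f(\mathcal W)|^2.$$
Apply it to $f=G_T(a,\cdot)^k$, and write $n=2k$ in this proof. Expand the power using independent copies $z_1,\dots,z_n$ under $P_0$. Let $Z$ and $Z'$ be the sums of the first and last $k$ copies. Integrating over $\mathcal W$, and then over $\beta$ by Fourier inversion, gives
$$\mathbb E_\beta\sup_{\|w\|\le R+1}|G_T(a,w)|^n\le e^{s(R+1)^2}\,\mathbb E_0\big(e^{Z^\top Z'/s}\,\mathcal I\big), \tag{S.3}$$
where
$$\mathcal I=(2\pi)^{-n}\int_{T\le|t_i|\le4T}\exp\Big\{-\Big\|\sum_it_iz_i\Big\|^2\Big/(2s)\Big\}\,dt.$$

**Step 2: moderate frequencies.** Let $Y\sim N(0,I)$. For $k\le s/(8q)$, Assumption 3 gives
$$\big(\mathbb E_0e^{2Z^\top Z'/s}\big)^{1/2}\le\mathbb E_0e^{\|Z\|^2/s}=\mathbb E\,M(\sqrt{2/s}\,Y)^k\le e^{qk}(1-4qk/s)^{-s/2}\le2^s.$$
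Next fix $t$ in the domain of integration. Cut the line into intervals of length $T$ and apply (A) one coordinate at a time. This gives
$$\mathbb E_0\exp\Big\{-\Big\|\sum_it_iz_i\Big\|^2\Big/s\Big\}\le\big\{C(1+\sqrt s/T)n^{-1/2}\big\}^s.$$

Choose $k=\lceil m\max(1,s/T^2)\rceil$ for a large constant $m$. This is at most $s/(8q)$ when $T\ge T_0(m,q)$ and $s$ is large. By Cauchy–Schwarz, (S.3) is at most $T^n(Cm^{-1/4})^s$, with $C$ independent of $m$. Markov's inequality gives
$$\sup_w|G_T(a,w)|\le Te^{-s/n}\le T\exp\{-\min(T^2,s)/(4m)\},$$
except with probability $(Cem^{-1/4})^s$. Fix $m$ so that this probability is at most $\gamma_2^s$. The required bound follows for $T_0\le T\le e^{s/(8m)}$. For $T<T_0$ it follows from $|G_T|\le CT$.

**Step 3: high frequencies.** Let $e^{s/(8m)}<T\le T_*$, and now take $n$ to be a large even constant. Then $e^{Z^\top Z'/s}\le e^{q^2n^2}$. Let $\mathbf Z$ be the matrix with columns $z_i$, and let $d$ be its nullity.

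The product of the nonzero eigenvalues of the integer matrix $D^2\mathbf Z^\top\mathbf Z$ is a positive integer. Every nonzero singular value of $\mathbf Z$ is thus at least $s^{-C_n}$. Integrating separately along $\ker\mathbf Z$ and its orthogonal complement gives
$$\mathcal I\le s^{C_n}T^d.$$

Suppose some column $z_i$ is outside the span of the others. Then $t_i=0$ on $\ker\mathbf Z$, so the domain of integration is at distance at least $T$ from this kernel. Hence $\mathcal I\le T^n\exp(-T^2s^{-C_n})$, which decays faster than any exponential in $s$.

Otherwise $d\ge1$. Choose a basis among the columns, with at most $2^n$ possibilities for its index set. Each basis vector occurs in the expansion of one of the other $d$ columns. Some expansion therefore has at least $(n-d)/d$ nonzero coefficients. We use two counting bounds in the manner of Odlyzko (1988).

* A vector in the span of the basis is determined by a fixed set of $n-d$ of its coordinates. The span thus contains at most $q^n$ points of $\prod_j\mathcal A_j$. Given the basis vectors, the other columns all lie in the span with probability at most $(q^n\kappa)^d$.
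* If $d\le\sqrt n$, some combination of the basis vectors with at least $\sqrt n-1$ nonzero coefficients lies in $\prod_j\mathcal A_j$. Its coefficients solve a nonsingular square system with entries from the $\mathcal A_j$, so they belong to a deterministic list of $s^{C_n}$ vectors. By (A), each vector on this list succeeds with probability at most $(Cn^{-1/4})^s$, with $C$ independent of $n$.

The second event involves only the basis vectors, so the two bounds multiply. Since $T\kappa\le\kappa^{\epsilon/8}<1$, summing over $d$ yields
$$\mathbb E_0\mathcal I\le s^{C_n}\big\{\kappa^{\epsilon\sqrt n/8}+(Cn^{-1/4})^s\big\}.$$
Recall that $\kappa\le e^{-cs}$ with $c$ depending only on $q$. For large fixed $n$, (S.3) is therefore at most $(\gamma_2/e)^s$. Markov's inequality at level $e^{-s/n}$ completes the proof of (S.2).

**Step 4: the expansion.** Let $\beta$ satisfy (S.2), and put
$$f(a,w)=\mathbb E_0\{\chi(a-u_\beta)e^{w^\top z}\}+\sum_{T\le\sqrt s}G_T(a,w).$$
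Bernstein's inequality for band-limited functions gives $\sup_a|\partial_a^lG_T|\le(4T)^l\sup_a|G_T|$. So $f$ and its first two derivatives in $a$ are bounded by $C$. The terms $G_T$ with $T>\sqrt s$ sum to $O(e^{-cs})$.

The transform of $\chi^*=\chi+\sum_{T\le T_*}\psi^T$ equals one on $[-T_*,T_*]$. Since $hT_*\ge\kappa^{-\epsilon/8}$ and $\hat g$ decays faster than any power,
$$\|g_h-g_h*\chi^*\|_\infty\le\int_{|t|\ge T_*}|\hat g(ht)|\,dt\le C_g\kappa.$$
Uniformly over $\|w\|\le R+1$, it follows that
$$\begin{aligned}\mathbb E_0\{g_h(u_\beta)e^{w^\top z}\}&=\int g_h(a)f(a,w)\,da+O(e^{-cs})\\&=f(0,w)\int g(u)\,du+h\,\partial_af(0,w)\int ug(u)\,du+O(h^2+e^{-cs}).\end{aligned}$$
All terms are entire in $w$. Apply Cauchy's estimates to their derivatives at $w=\theta$ and divide by $M(\theta)$. This gives (3.1). ∎

### S3. Curvature of the Unsmoothed Risk

**Lemma S1.** *Let $b$ be regular with $A_2\succeq I/(4\Lambda)$, and let $s$ be large. If $h\ge\delta_0$ and $Ch\le r\le c$, then for all $\|\Delta\|=r$,*
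$$F(b+\Delta)-F(b)-S_h(b)^\top\Delta\ge cr^2.$$

*Proof.* Write $u=u_b$, $\alpha=\Phi(u/h)$, and $B(t)=t_+-\alpha t\ge0$. The left side equals $\mathbb EB(u-z^\top\Delta)-\mathbb EB(u)$. Since $B(u)=|u|\Phi(-|u|/h)\le h^2K_h(u)$, (3.1) gives $\mathbb EB(u)\le Ch^2$.

We have $B(t)\ge t_-/2$ when $u>0$, and $B(t)\ge t_+/2$ when $u<0$. Take a smooth density $g^+\le2$ supported in $(0,1)$, and put $g^-(u)=g^+(-u)$. Let $U=z^\top\Delta/r$ and $\ell=ar$ for a small constant $a$. Then
$$\begin{aligned}\mathbb EB(u-z^\top\Delta)&\ge\frac\ell4\,\mathbb E\{g^+_\ell(u)(rU_+-\ell)+g^-_\ell(u)(rU_--\ell)\}\\&=\frac{\ell r}8\,\mathbb E\big[\{g^+_\ell(u)+g^-_\ell(u)\}(|U|-2a)+\{g^+_\ell(u)-g^-_\ell(u)\}U\big].\end{aligned}$$
By (3.1), the weight $g^+_\ell+g^-_\ell$ has bounded mean. Under this weight, $U$ has second moment at least $c$ and fourth moment at most $C$. By Hölder's inequality, its first absolute moment is at least $c$. The term involving $g^+_\ell-g^-_\ell$ has mean $O(\ell+e^{-cs})$.

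For small $a$, the display is therefore at least $car^2$. Taking $r/h$ large ensures $\ell\ge\delta_0$ and absorbs the term $Ch^2$. ∎

### S4. Proof of Theorem 1

Let $C_0=(2\Lambda)^3$. Apply Lemma 1 with $\gamma_1=\gamma/\{4q^5(2\Lambda)^5\}$. Let $\mathcal B^+\supset\mathcal B$ be any Borel set with $|\mathcal B^+|\le(4C_0\gamma_1)^s$. The choice $\mathcal B^+=\mathcal B$ suffices here, and a larger set is used in S5.

**Step 1: transfer from $\beta$ to $\theta$.** Fix $h$. The smoothed risk is strictly convex, and $\beta^{0h}$ is characterized by
$$\mathbb E_0\{e^{\theta^\top z}\Phi(u_\beta/h)z\}=0.$$
For fixed $\beta$, the left side is the gradient of a strictly convex function of $\theta$. Thus $\theta\mapsto\beta^{0h}$ is injective. By the implicit function theorem, it is smooth on its open domain, with derivative $H_h^{-1}J_h$. A change of variables gives
$$|\{\theta\in\Theta(2\Lambda,h):\beta^{0h}\in\mathcal B^+\}|\le(2\Lambda)^{2s}|\mathcal B^+|.$$

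Call $h$ *bad for $\theta$* if $\theta$ belongs to the set on the left. Let $\mathcal E$ consist of those $\theta$ whose bad bandwidths in $(0,1]$ have Lebesgue measure above $q^{-5s}$. Fubini's theorem and Markov's inequality give $|\mathcal E|\le\gamma^s$.

**Step 2: continuation in the bandwidth.** Fix $\theta\in\Theta(\Lambda,h_0)\setminus\mathcal E$. Decrease $h$ from $h_0$ for as long as $h\ge\delta_0$ and $\theta\in\Theta(2\Lambda,h)$. Evaluate $u$, $H_h$ and $J_h$ at $\beta^{0h}$, and let a dot denote the total derivative in $h$. Then
$$\begin{aligned}\dot\beta&=H_h^{-1}\mathbb E\{K'_h(u)z\},\\ \dot H&=h^{-1}\mathbb E\big[\{K''_h(u)-K'_h(u)z^\top\dot\beta\}zz^\top\big],\\ \dot J&=\mathbb E\big[\{K'_h(u)-K_h(u)z^\top\dot\beta\}zz^\top\big].\end{aligned}$$
The functions $K'$, $K''$ and $uK''$ integrate to zero. If $h$ is not bad, (3.1) therefore gives
$$\|\dot\beta\|+\|\dot J\|\le C(h+e^{-cs}),\qquad\|\dot H\|\le C(h+e^{-cs}/h).$$
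If $h$ is bad, all three derivatives are at most $Ch^{-3}\le Cq^{3s}$. Bad bandwidths thus contribute at most $Cq^{-2s}$ to their integrals.

Since $\log(1/\delta_0)\le Cs$, the total variation of each quantity is at most $C(h_0^2+e^{-cs})$. The constant $C$ does not depend on $h_0$. So for small $h_*$ and large $s$, this variation is below $1/(4\Lambda)$.

The inequalities defining $\Theta(2\Lambda,h)$ therefore hold with a fixed slack. The path has a limit at any endpoint, and the implicit function theorem continues it. It thus reaches $\delta_0$, and
$$\|\beta^{0h}-\beta^{0h'}\|\le C(h^2+he^{-cs})\quad\text{for }\delta_0\le h'\le h\le h_0. \tag{S.4}$$

**Step 3: removing the smoothing.** Some $h_1\in[\delta_0,2\delta_0]$ is not bad. Put $b=\beta^{0h_1}$, so that $b\notin\mathcal B^+$, and let $H$ be the matrix $A_2$ at $b$. By (3.1), $\|H-H_{h_1}(b)\|\le Ce^{-cs}$. This gives the eigenvalue bounds for $H$.

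Since $S_{h_1}(b)=0$, Lemma S1 and convexity place every minimizer $\beta^0$ within $C\delta_0$ of $b$. Now $\delta_0/\delta\le e^{-cs}$, so (S.4) proves (3.2).

Next, $|u_{\beta^0}-u_b|\le C\sqrt s\,\delta_0$. For $h\ge\delta$, (S.1) therefore transfers (3.1), with $g=K$ and $k=0,2$, from $b$ to $\beta^0$. This proves the upper bounds in (3.3). The lower bound follows from $\operatorname{tr}H_h(\beta^0)\le q^2s\,\mathbb EK_h(u_{\beta^0})$.

Finally, considering $|u_b|\le\delta$ and $|u_b|>\delta$ separately shows that
$$|\mathbb I(u_{\beta^0}>0)-\Phi(u_b/h_1)|\le C\delta K_\delta(u_b).$$
Hence
$$\|V-J_{h_1}(b)\|\le C\delta,\qquad\|\mathbb E\{z\,\mathbb I(u_{\beta^0}>0)\}\|\le C\delta. \tag{S.5}$$
This gives the eigenvalue bounds for $V$. ∎

### S5. Proof of Theorem 2

The hypotheses give $s\ge c\log N$ and $\delta\le N^{-1/2-\epsilon/2}$. Fix $0<a\le\min(\epsilon/2,1/10)$ so small that the term $e^{-cs}$ in (3.1) is at most $N^{-2a}$. With $Y\sim N(0,C_0I/N)$, take in S4
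$$\mathcal B^+=\mathcal B\cup\{\beta:P(\beta+Y\in\mathcal B)>(2C_0)^{-s}\}.$$
By Fubini's theorem, this set satisfies the required size bound.

**Step 1: a regular comparison point.** Put $\xi=N^{-1}\sum_iz_i\mathbb I(z_i^\top\beta^0<1)$. By (S.5), $\|\mathbb E\xi\|\le C\delta$ and $N\,\mathrm{Cov}(\xi)=V+O(\delta^2)$.

We use Yurinskii's coupling (Pollard, 2002, Chapter 10). A sum of independent centered vectors $Y_i\in\mathbb R^s$ can be coupled with a centered Gaussian vector of the same covariance so that their distance exceeds $3t$ with probability at most $CQ(1+|\log Q|/s)$. Here $Q=st^{-3}\sum_i\mathbb E\|Y_i\|^3$.

For $\xi-\mathbb E\xi$ and $t=N^{-3/5}$, we have $Q\le Cs^{5/2}N^{-1/5}$. So there is a Gaussian $\zeta$ with $\|\xi-\mathbb E\xi-\zeta\|\le3N^{-3/5}$, with probability tending to one.

Set $b'=b+H^{-1}\zeta$. The eigenvalues of $N\,\mathrm{Cov}(H^{-1}\zeta)$ lie in $[C_0^{-1},C_0]$. The density of $H^{-1}\zeta$ is therefore at most $C_0^s$ times that of $Y$. Since $b\notin\mathcal B^+$, we obtain $P(b'\in\mathcal B)\le2^{-s}$. Thus, with probability tending to one, $b'$ is regular and $\|b'-b\|\le r_0:=s/\sqrt N$.

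**Step 2: the score at $b'$.** Let $h=N^{-1/2+a}$. We have $\partial_hS_h=-\mathbb E\{K'_h(u)z\}$. At each of the regular points $b$ and $b'$, (3.1) gives
$$\|S_h-S_{h_1}\|\le C(h^2+he^{-cs})\le CN^{-1/2-a}.$$
By (S.1), $\|H_h(\beta)-H\|\le N^{-a+o(1)}$ on the segment from $b$ to $b'$. Hence Lemma S1 applies at $b'$, and
$$\|S_{h_1}(b')-\zeta\|\le N^{-1/2-a+o(1)}.$$

**Step 3: the empirical remainder.** Define
$$R_N(\beta)=(F_N-F)(\beta)-(F_N-F)(\beta^0)+(\xi-\mathbb E\xi)^\top(\beta-\beta^0).$$
This is the centered average of $(u-t)_+-u_++t\,\mathbb I(u>0)$, where $u=u_{\beta^0}$ and $t=z^\top(\beta-\beta^0)$. The summand is 1-Lipschitz in $t$ and vanishes at $t=0$. For $\|\beta-\beta^0\|\le3r_0$, it vanishes unless $|u|\le3q\sqrt s\,r_0$. By (3.3), this event has probability at most $C\sqrt s\,r_0$. Symmetrization and contraction (Ledoux and Talagrand, 1991) give
$$\mathbb E\sup_{\|\beta-\beta^0\|\le3r_0}|R_N(\beta)|\le Cr_0(s^{3/2}r_0/N)^{1/2}=N^{-5/4+o(1)}.$$

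Take $r=N^{-1/2-a/2}$. Combining the three steps, with probability tending to one every $\|\Delta\|=r$ satisfies
$$F_N(b'+\Delta)-F_N(b')\ge cr^2-rN^{-1/2-a+o(1)}-N^{-5/4+o(1)}>0.$$
By convexity, $\|\hat\beta-b'\|\le r$. Both assertions follow, since $\|b-\beta^0\|\le C\delta$ and $\zeta$ is Gaussian. ∎

### S6. Proof of Theorem 3

Since $N^{-1/2}\le\kappa\le e^{-cs}$, we have $s\le C\log N$. The tilt changes each mass by a factor $e^{O(\sqrt s)}$. So all support points have $P_\theta$-mass at least $N^{-1/2+\epsilon-o(1)}$.

The nonnegative polyhedral function $F$ attains its minimum. If a minimizer lies on none of the hyperplanes $z^\top\beta=1$, then $F$ is constant on its cell, and we may move to the boundary of that cell. We can thus choose $\beta^0$ and a support point $z_*$ with $z_*^\top\beta^0=1$.

Optimality gives weights $\alpha(z)\in[0,1]$ with $\mathbb E\{\alpha(z)z\}=0$, equal to one where $u_{\beta^0}>0$ and to zero where $u_{\beta^0}<0$. Let $\xi=N^{-1}\sum_i\alpha(z_i)z_i$, and let $\hat\pi$ be the sample frequency of $z_*$. Use the subgradient inequality for all observations different from $z_*$. With $\Delta=\hat\beta-\beta^0$, we obtain
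$$0\ge-\xi^\top\Delta+\hat\pi\big[\alpha(z_*)(z_*^\top\Delta)_++\{1-\alpha(z_*)\}(z_*^\top\Delta)_-\big].$$
One of the two weights is at least $1/2$. Choose $v=\pm z_*/\|z_*\|$ accordingly. Since $\|z_*\|\ge s^{-q}$,
$$v^\top\Delta\le2s^q\|\xi\|\,\|\Delta\|/\hat\pi.$$
Now $\|\xi\|=O_P(\sqrt{s/N})$, and $\hat\pi\ge P_\theta(z=z_*)/2$ with probability tending to one. This proves the first claim.

If the conclusion of Theorem 2 held, the normal limit in each direction and the representation would give $\|\Delta\|=O_P(\sqrt{s/N})$. Then $P(\sqrt N\,v^\top\Delta>1)\to0$, which contradicts the normal limit. ∎

### S7. Proof of Theorem 4

Write $\beta^*=\beta^{0h}$. Conditions (3.4) imply that $h\ge2\delta$ eventually, and that
$$h\sqrt s,\qquad W^2s\lambda/h,\qquad s^2\log(pN)/(nh),\qquad W^2/N$$
all tend to zero. By (3.2), $|u_{\beta^*}-u_{\beta^0}|=o(h)$.

For any weight $\mu(z)\ge0$, Assumption 4 gives
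$$\mathbb E\,\mu\,(v^\top z+v'^\top z')^2=\mathbb E\,\mu\,\{(v+\Gamma^\top v')^\top z\}^2+\mathbb E\,\mu\,v'^\top\mathrm{Cov}(z'\mid z)v'. \tag{S.6}$$
Together with (3.3) and (S.1), this shows that the $p$-dimensional Hessians at $\beta^*$, for bandwidths $h/2$ and $h$, have eigenvalues in $[c,C]$.

With probability tending to one, the first batch has the following properties.

* By Hoeffding's inequality, its score at $\beta^*$ has sup-norm at most $\lambda/2$.
* By Bernstein's inequality, its two Hessians at $\beta^*$ are within $C\{\log(pN)/(nh)\}^{1/2}=o(1/s)$ of their means in max-norm.
* Its average of $K_{2h}(u_{\beta^*})$ is at most $C$.

Consider a point $\beta^*+\Delta$ on the segment from $\beta^*$ to $\check\beta$ with $\|\Delta\|_1\le h/q$. Its penalized loss is at most that of $\beta^*$. Convexity and the score bound give $\|\Delta_{S^c}\|_1\le3\|\Delta_S\|_1$, so $\|\Delta\|_1\le4\sqrt s\|\Delta\|$. The second inequality in (S.1) then yields
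$$c\|\Delta\|^2\le\tfrac32\lambda\sqrt s\|\Delta\|.$$
Thus $\|\Delta\|_1\le Cs\lambda=o(h)$. The segment cannot reach $\ell_1$-distance $h/q$, so this bound holds for $\Delta=\check\beta-\beta^*$.

By (S.1), both $\hat H$ and the population Hessians along the segment are within $Cs\lambda/h$ of $H^*$ in max-norm. Hence $w=(H^*)^{-1}e_j$ is feasible in Algorithm 1, and
$$\|\hat w\|_1\le W,\qquad\|H^*\hat w-e_j\|_\infty\le2\omega,\qquad\|\hat w-w\|^2\le CW\omega\to0.$$

Condition on the first batch. Integrating the population Hessian along the segment gives
$$\mathbb EX_i=-\Delta_j+O(\omega s\lambda)=-\Delta_j+o(N^{-1/2}).$$
Also $\Phi\{(1-\tilde z^\top\check\beta)/h\}\ge c\,\mathbb I(u_{\beta^0}>0)$, and $P(u_{\beta^0}>0)\ge\operatorname{tr}V/(q^2s)\ge c$. So (S.6) gives $\mathrm{Var}(X_i)\asymp1$.

Since $|X_i|\le qW=o(\sqrt N)$, the Berry–Esseen theorem applies. Chebyshev's inequality shows that $\hat\sigma^2/\mathrm{Var}(X_i)\to1$ in probability. Finally, $\beta_j^*-\beta_j^0=o(N^{-1/2})$ by (3.2) and (3.4). ∎

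### S8. Proofs of Proposition 1 and Corollary 1

Let $\Sigma=\mathbb E_0zz^\top$ and $t=(\theta^\top\Sigma\theta)^{1/2}$. The number $t$ lies in a compact subset of $(0,\infty)$.

First replace the law of $z$ by $N(\Sigma\theta,\Sigma)$. At $\beta=b\theta/t$ we have $z^\top\beta=bX$ with $X\sim N(t,1)$. The score vanishes exactly when
$$\mathbb E[X\Phi\{(1-bX)/h\}]=0.$$
The left side extends continuously to $b\in[0,\infty]$ and $h\in[0,1]$. It is positive at $b=0$ and negative at $b=\infty$. It therefore has a root in a compact subset of $(0,\infty)$, uniformly in $h$ and $t$.

At this root, the eigenvalues of $\Sigma^{-1/2}H_h\Sigma^{-1/2}$ are $\mathbb E\{K_h(1-bX)X^2\}$ and $\mathbb EK_h(1-bX)$. Those of $\Sigma^{-1/2}J_h\Sigma^{-1/2}$ have $\Phi(\cdot/h)$ in place of $K_h$. All four are continuous and positive up to $h=0$. They are thus bounded above and away from zero, independently of $h$.

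Return to the discrete law and fix $h_0$. Expand $\log M$ block by block. For bounded complex $w$ with small $\|w\|_\infty$, the difference $\log M(w)-w^\top\Sigma w/2$, its gradient and its Hessian all have norm $O(\|w\|_\infty)$. Moreover,
$$\mathbb E(z^{\otimes k}e^{ivz^\top\beta})=\nabla^kM(\theta+iv\beta)/M(\theta).$$
For $k\le2$, $\beta=b\theta/t$ and fixed real $v$, these quantities approach their Gaussian values as $\|\theta\|_\infty\to0$, uniformly in $s$.

Approximate $K_{h_0}$ and $\Phi(\cdot/h_0)$ on compact intervals by uniformly bounded trigonometric polynomials. Fourth moments control the tails. It follows that $S_{h_0}$, $H_{h_0}$ and $J_{h_0}$ at $b\theta/t$ also approach their Gaussian values. The last two are $Ch_0^{-2}$-Lipschitz in $\beta$. By convexity, $\beta^{0h_0}$ exists within $o(1)$ of $b\theta/t$, and Proposition 1 follows.

For Corollary 1, take $z$ uniform on $\{-1,1\}^s$ under $P_0$. Assumptions 1–3 hold, and every point mass equals $2^{-s}$. We have $\|\theta\|\to\tau$ and $\|\theta\|_\infty\to0$ in probability, so Proposition 1 applies. Bounding the Gaussian density by its maximum gives
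$$P(\theta\in\mathcal E)\le(\sqrt e\,\gamma/\tau)^s,$$
which tends to zero for $\gamma=\min(1/2,\tau/4)$. Theorems 2 and 3 finish the proof. ∎
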